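# The Period Gap of RMSProp on Quadratic Losses with Memory Decay at Least 0.9

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which periods are possible for RMSProp with a constant learning rate on a positive-definite quadratic loss. For memory decay $0.9\le\beta<1$, we prove that no orbit has minimal period between $3$ and $p_*=2\pi/\arccos\beta$, whatever the dimension, the Hessian and the learning rate. Conversely, every even integer greater than $p_*$ is a minimal period for some Hessian and learning rate in dimension two. The shortest possible period above two is thus exactly $14$ for $\beta=0.9$ and exactly $32$ for $\beta=0.98$, and is determined to within one throughout this range of $\beta$. In the same range, every recurrent orbit other than those of period at most two has a memory coordinate that stays on one side of any given level for $\lfloor p_*/2\rfloor-1$ consecutive steps infinitely often. This length is optimal to within two. The lower bounds come from reducing the balance of the loss to Wirtinger's inequality by an orbit-dependent change of time.

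**Keywords.** RMSProp, periodic orbits, minimal period, Wirtinger's inequality, Neimark–Sacker bifurcation.

## 1. Introduction

Let $A$ be a symmetric positive-definite $d\times d$ matrix and let $L(x)=\frac12x^\top Ax$. Gradient descent with learning rate $h$ iterates the linear map $I-hA$. This map has real spectrum, so its only possible minimal periods are one and two.

RMSProp divides each gradient coordinate by a running root mean square, kept in a memory variable with decay rate $\beta$. The iteration is then nonlinear. Loh, Mireles-James, Xu and Tao [10] proved that period-two orbits exist exactly above a critical learning rate $h_*$. Their analysis rests on a rigidity lemma [10, Lemma 5.1]: an orbit that repeats after two steps has constant memory and satisfies $x_{n+1}=-x_n$. They also computed invariant circles, tori and apparently chaotic motions. The higher-period RMSProp orbits that they tabulate, for $\beta$ between $0.93$ and $0.94$, are all long, with periods $108$, $214$, $1814$ and $4706$.

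We ask how far the rigidity lemma extends beyond two steps. The answer is governed by
$$
p_*=\frac{2\pi}{\arccos\beta}\sim\pi\sqrt{\frac{2}{1-\beta}}\qquad(\beta\to1).
$$
*For $0.9\le\beta<1$, every orbit that repeats after at most $p_*$ steps is the minimizer or a period-two orbit* (Theorem 5.1). There is no assumption on the dimension, the condition number, the learning rate or the stability of the orbit.

Every even integer above $p_*$ does occur as a minimal period in dimension two (Theorem 5.3). The possible even periods are therefore known exactly, and we obtain the following values.

| $\beta$ | $p_*$ | Excluded periods | Shortest possible period above two |
|---|---|---|---|
| 0.9 | 13.93 | 3 to 13 | 14 |
| 0.98 (used in [10]) | 31.36 | 3 to 31 | 32 |
| 0.99 | 44.39 | 3 to 44 | 45 or 46 |
| 0.999 | 140.48 | 3 to 140 | 141 or 142 |

For the same $\beta$, the method also applies to recurrent motion on invariant circles, tori and chaotic sets. Some memory coordinate must oscillate slowly, with excursions lasting at least $\lfloor p_*/2\rfloor-1$ steps (Theorem 6.1).

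Section 2 reviews earlier work and Section 3 introduces the map. Section 4 proves the main inequality, which Sections 5 and 6 apply to periodic and recurrent orbits. The appendices contain two elementary estimates.

## 2. Related work and motivation

### 2.1. Cycles of adaptive methods

Below $h_*$, RMSProp converges globally by a theorem of Dimitrieski et al. [4]. Above $h_*$, the closest earlier result is the period-two theory of [10]. Bock and Weiß [1] construct two-cycles for Adam. Fong and Yang [6] construct four-cycles for Adam with sufficiently large momentum, short memory and no stability constant. They also relate the one-step change of the loss to gradient reversal, and use scalar potentials to study diagonal quadratics. Our starting point, Lemma 3.1, is a form of the same loss identity. We know of no earlier lower bound on the higher periods of RMSProp that holds for all Hessians and learning rates.

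### 2.2. The adaptive edge of stability

The central flows of Cohen et al. [3] and the rod flows of Regis and Chewi [12] model RMSProp by a fast oscillation together with a slowly varying memory. Regis and Chewi point out that four-cycles would violate the assumptions of their model. For quadratic losses and $\beta\ge0.9$, our results exclude such cycles and identify the shortest time scale on which the memory can repeat.

### 2.3. Lower bounds on periods

Yorke [13] proved that a nonconstant periodic solution of an autonomous $\ell$-Lipschitz differential equation in Euclidean space has period at least $2\pi/\ell$. Discrete analogues, and the use of Wirtinger inequalities for such bounds, are discussed by Busenberg, Fisher and Martelli [2]. Lipschitz bounds give nothing uniform here, because the derivative of RMSProp at the origin grows without bound with $h$.

Using a symmetric coupling and an energy to force period two goes back to Goles and Olivos [7] and to Marcus and Westervelt [11], for networks without a memory variable. The discrete Wirtinger inequality is classical [5], and Izmestiev [8] gives a version with unequal spacings. We obtain the form we need by interpolation. Our examples use the standard mechanism of resonance at a Neimark–Sacker bifurcation [9].

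## 3. RMSProp as a dynamical system

### 3.1. The map

For $h,\epsilon>0$ and $v_0\ge0$, the iteration is
$$
v_{n+1}=\beta v_n+(1-\beta)(Ax_n)^2,\qquad
x_{n+1}=x_n-\frac{hAx_n}{\sqrt{v_{n+1}}+\epsilon},
$$
with squares, roots and quotients taken componentwise. As in [10], put $X=x/h$, $W=\sqrt v/h$ and $c=\epsilon/h$. With $g_n=AX_n$, we obtain the conjugate map $G$ given by
$$
W_{n+1}^2=\beta W_n^2+(1-\beta)g_n^2,\qquad
X_{n+1}=X_n-\frac{g_n}{W_{n+1}+c}.
\tag{1}
$$

Throughout, $0.9\le\beta<1$ and
$$
b=1-\beta,\qquad \theta=\arccos\beta,\qquad
\delta_*=\tfrac12\log\tfrac1\beta<0.053,\qquad
\nu=\frac{2\beta-1}{2\beta+1}\in\left[\tfrac27,\tfrac13\right].
$$
An orbit $Z_n=(X_n,W_n)$ is *recurrent* if $Z_{n_j}\to Z_0$ for some $n_j\to\infty$. Periodic and quasiperiodic orbits are recurrent. So is almost every orbit with respect to any invariant probability measure.

### 3.2. The loss balance

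For each coordinate $i$, define
$$
P_{n,i}=\frac{g_{n,i}^2-|g_{n,i}g_{n+1,i}|}{W_{n+1,i}+c}.
$$
By (1), this quantity is determined by the $i$th memory sequence alone.

**Lemma 3.1 (Loss balance).** *Every orbit satisfies*
$$
\sum_iP_{n,i}\le2L(X_n)-2L(X_{n+1}),
\tag{2}
$$
*with equality if and only if $g_{n,i}g_{n+1,i}\le0$ for all $i$. A recurrent orbit with constant memory satisfies $X_{n+1}=-X_n$.*

*Proof.* By the symmetry of $A$,
$$
2L(X_n)-2L(X_{n+1})=(X_n-X_{n+1})^\top(g_n+g_{n+1})
=\sum_i\frac{g_{n,i}^2+g_{n,i}g_{n+1,i}}{W_{n+1,i}+c}.
$$
This proves the first assertion. If the memory is constant, then $|g_{n,i}|$ is constant and $P_{n,i}=0$. The loss is then nonincreasing, and recurrence makes it constant. Equality in (2) gives $g_{n+1}=-g_n$, and $A$ is invertible. ∎

## 4. An inequality for one memory coordinate

We now bound sums of $P_{n,i}$ from below, one coordinate at a time. The matrix $A$ plays no further part in this bound. Fix $c\ge0$ and scalar sequences $w_n>0$ and $g_n$ with
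$$
w_n^2=\beta w_{n-1}^2+bg_n^2,\qquad\text{and put}\qquad
P_n=\frac{g_n^2-|g_ng_{n+1}|}{w_n+c}.
\tag{3}
$$
In the applications, $w_n=W_{n+1,i}$.

### 4.1. Narrow sequences and a change of time

Given a level $m>0$, write
$$
\eta_n=\log\frac{w_n}{m},\qquad
\delta_n=\eta_n-\eta_{n-1},\qquad
\sigma_n=\frac{\eta_n+\eta_{n-1}}2,\qquad
r_n=\frac{w_{n-1}}{w_n}.
$$
The memory can rise quickly, but (3) limits its fall:
$$
\delta_n\ge-\delta_*.
\tag{4}
$$

**Definition 4.1.** The sequence $w$ is *narrow about $m$* if, for all $n$ and $j$,
$$
-0.34\le\eta_n\le0.38,\qquad |\eta_n-\eta_j|\le0.68,\qquad \beta r_nr_{n+1}\ge0.48.
$$

We will obtain narrowness from (4) and the following fact:
$$
(q-1)\delta_*\le0.68\qquad\text{for every integer } q\le p_*.
\tag{5}
$$
For $q\le13$, this follows from $\delta_*<0.053$. For $q\ge14$, use $\delta_*\le\frac12\log\sec(2\pi/q)$. At $q=14$ this bounds the left side of (5) by $0.678$. For $q\ge15$, the decreasing function $\frac q2\log\sec(2\pi/q)$ is below $0.679$.

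We assign to the $n$th step the weight
$$
t_n=1+\delta_n-\nu\eta_{n-1}=1+\left(1+\tfrac\nu2\right)\delta_n-\nu\sigma_n.
$$
For a narrow sequence, $0.82\le t_n\le1.84$. The coefficients are chosen to cancel the cubic terms in the estimate below. This cancellation matters because the quadratic terms leave no margin at the critical period.

Place intervals $I_n$ of lengths $\theta_n=2\arctan(t_n\tan\frac\theta2)<\pi$ end to end. By concavity of the arctangent,
$$
\theta_n\le\theta+(t_n-1)\sin\theta.
\tag{6}
$$
Let $f$ be the continuous function that solves $f''+f=0$ inside each $I_n$, with end values $\eta_{n-1}$ and $\eta_n$. In a coordinate $s$ centered on $I_n$,
$$
f(s)=\sigma_n\frac{\cos s}{\cos(\theta_n/2)}+\frac{\delta_n}2\,\frac{\sin s}{\sin(\theta_n/2)}.
$$
Integrating, and using $f'^2-f^2=(ff')'$, we get
$$
\int_{I_n}f=2t_n\sigma_n\tan\frac\theta2,\qquad
\sin\theta\int_{I_n}(f'^2-f^2)=\frac{1+\beta}{2t_n}\delta_n^2-2bt_n\sigma_n^2.
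\tag{7}
$$

### 4.2. Two pointwise estimates

The first estimate separates two consecutive steps. It is proved in Appendix A.

**Lemma 4.2 (Separation).** *Let $\alpha,\alpha'\in[0,\pi/2)$, and write $\cos\alpha=\sqrt\beta\,r$ and $\cos\alpha'=\sqrt\beta\,r'$. If $\beta rr'\ge0.48$, then*
$$
r'\bigl(1-\cos(\alpha+\alpha')\bigr)\le\beta(1-r^2)+r'(2-\beta-\beta r'^2).
$$

For the second estimate, let
$$
\mu_j(\delta)=\frac1{j!}\int_0^1(1-u)^je^{-u\delta}\,du,\qquad j=0,1,2.
$$
These functions are decreasing. With $r=e^{-\delta}$, they satisfy $1-r=\delta\mu_0$, $\mu_0=1-\delta\mu_1$ and $\mu_1=\frac12-\delta\mu_2$. Put
$$
\phi_1=2\beta\mu_1+\beta\mu_0^2,\qquad
\phi_2=(4\beta-2)\mu_1+\beta\mu_0^2(2+r),\qquad
V(\eta)=\eta^2(1-\nu\eta).
$$
Then
$$
\beta(1-r^2)=2\beta\delta-\phi_1\delta^2,\qquad
r(2-\beta-\beta r^2)=2b+(4\beta-2)\delta-\phi_2\delta^2.
\tag{8}
$$
For a pair $(y,z)$, set $\delta=z-y$, $\sigma=(y+z)/2$ and $t=1+\delta-\nu y$, and define
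$$
\begin{aligned}
M={}&\mu_0\bigl(1+(1-2\nu)\sigma\bigr)-0.2(y^2+yz+z^2)\\
&-(\beta-\tfrac13)(1-3\nu\sigma)\delta-2b\sigma+\phi_1V(z)+\phi_2V(y),\\
M_0={}&\frac{1+\beta}{2t}+\frac b2\Bigl(1-3\nu\sigma+\frac{2+\nu}6\delta\Bigr).
\end{aligned}
$$

**Lemma 4.3 (Comparison).** *If $y,z\in[-0.34,0.38]$ and $-0.053\le\delta\le0.68$, then $M\ge M_0$, with equality only at $y=z=0$.*

The proof is in Appendix B.

### 4.3. Reduction to Wirtinger's inequality

We write $Q_n\simeq Q_n'$ if $Q_n-Q_n'=B_{n+1}-B_n$ for a bounded sequence $B$ that is $q$-periodic whenever $w$ is. We write $Q_n\succeq Q_n'$ if this holds with $\ge$ in place of equality.

**Proposition 4.4.** *If $w$ is narrow about $m$, there is a constant $K>0$ such that*
$$
KP_n\succeq\sin\theta\int_{I_n}(f'^2-f^2)+R_n,
$$
*where $R_n\ge0$, and $R_n=0$ only if $w_n=w_{n-1}$.*

*Proof.* Dividing $w$, $g$ and $c$ by $m$, we may assume $m=1$.

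*Step 1: angular form.* By (3), there are angles $\alpha_n\in[0,\pi/2)$ with
$$
w_n\cos\alpha_n=\sqrt\beta\,w_{n-1},\qquad w_n\sin\alpha_n=\sqrt b\,|g_n|.
$$
Put
$$
e_n=1-\cos(\alpha_{n+1}-\alpha_n),\qquad s_n=1-\cos(\alpha_{n+1}+\alpha_n),
$$
and let $\Delta_n=w_n-w_{n-1}$ and $k_n=w_n/(w_n+c)$. The cosine formula gives
$$
b(g_n^2-|g_ng_{n+1}|)=w_nw_{n+1}e_n-w_n\Delta_{n+1}+\beta w_{n-1}\Delta_n.
$$
Divide by $w_n+c$ and shift the index in the middle term:
$$
bP_n\simeq k_nw_{n+1}e_n-bk_{n-1}\Delta_n-\beta k_{n-1}k_n\frac{\Delta_n^2}{w_n}.
$$
Since $w/(w+c)$ is nondecreasing, $k_{n-1}\Delta_n\le\int_{w_{n-1}}^{w_n}\frac{w\,dw}{w+c}\simeq0$.

Narrowness gives $\sup w\le2\inf w$, so $(1+c/\sup w)^2\ge1+c/\inf w$. Hence $k_{n-1}k_n\le k_*:=\inf k_n$. With $K=b/(\beta k_*)$, we obtain
$$
KP_n\succeq\frac{w_{n+1}e_n}\beta-(1-r_n)\Delta_n.
\tag{9}
$$

*Step 2: completing a square.* Let $T(\eta)=\eta+\frac{1-\nu}2\eta^2$ and $T_n=T(\eta_n)$. The function $\psi(\eta)=e^{\eta/2}\sqrt{1-\nu\eta}$ is convex on $[-0.34,0.38]$, because
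$$
4\psi''/\psi=1-2\rho-\rho^2>0,\qquad \rho=\frac{\nu}{1-\nu\eta}<0.39.
$$
It therefore lies above its tangent $1+\frac{1-\nu}2\eta$, which gives $T^2\le e^\eta V$.

Since $e_ns_n=\beta(r_{n+1}-r_n)^2$, the arithmetic–geometric mean inequality gives
$$
\frac{w_{n+1}e_n}\beta\ge2T_n(r_{n+1}-r_n)-\frac{T_n^2s_n}{w_{n+1}}
\succeq2(T_n-T_{n-1})(1-r_n)-V(\eta_n)r_{n+1}s_n.
$$
Write $(y,z)=(\eta_{n-1},\eta_n)$, and drop the index $n$ from $\delta$, $\sigma$ and $t$. Then (9) becomes
$$
KP_n\succeq\delta\mu_0\int_y^z(2T'-e^\eta)\,d\eta-V(\eta_n)r_{n+1}s_n.
\tag{10}
$$

*Step 3: separating the steps.* On our range, $2T'-e^\eta\ge1+(1-2\nu)\eta-0.57\eta^2$ and $0<\mu_0<1.03$. The first term in (10) is therefore at least
$$
\delta^2\bigl[\mu_0(1+(1-2\nu)\sigma)-0.2(y^2+yz+z^2)\bigr].
$$
For the second term, use Lemma 4.2 and (8), and shift the index in the terms that contain $\delta_{n+1}$:
$$
-V(\eta_n)r_{n+1}s_n\succeq-2bV(\eta_n)-\delta\bigl[2\beta V(z)+(4\beta-2)V(y)\bigr]+\delta^2\bigl[\phi_1V(z)+\phi_2V(y)\bigr].
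$$
The first bracket equals $(3\beta-1)(V(y)+V(z))+b(V(z)-V(y))$. Because $V$ is cubic,
$$
\begin{aligned}
\delta\bigl(V(y)+V(z)\bigr)&=2\int_y^zV+\tfrac13\delta^3(1-3\nu\sigma),\\
\delta\bigl(V(z)-V(y)\bigr)&=\delta^2\bigl(2\sigma-\nu(y^2+yz+z^2)\bigr)\le2\sigma\delta^2.
\end{aligned}
$$
The integral telescopes, and so
$$
KP_n\succeq\delta^2M-2bV(\eta_n).
\tag{11}
$$

*Step 4: changing time.* We have $t\sigma^2=V(\sigma)+(1+\frac\nu2)\sigma^2\delta$, where
$$
V(\sigma)=\frac{V(y)+V(z)}2-\frac{\delta^2}4(1-3\nu\sigma),\qquad
\sigma^2\delta=\frac{z^3-y^3}3-\frac{\delta^3}{12}.
$$
Consequently,
$$
\delta^2M_0-2bV(\eta_n)\simeq\frac{1+\beta}{2t}\delta^2-2bt\sigma^2.
$$
Combine this with (7) and (11), and take $R_n=\delta^2(M-M_0)$. Lemma 4.3 gives the stated properties of $R_n$. ∎

## 5. Periodic orbits

### 5.1. Rigidity up to the critical period

For a short cycle, we choose the level $m$ so that $f$ has mean zero. The same choice keeps the period of $f$ at most $2\pi$.

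**Theorem 5.1 (Period gap).** *Let $0.9\le\beta<1$, let $A$ be symmetric positive definite of any size, and let $h,\epsilon>0$. Suppose that the memory of a periodic orbit repeats after $q\le p_*$ steps. Then the memory is constant and $x_{n+1}=-x_n$. In particular, no orbit has minimal period in $[3,p_*]$.*

*Proof.* By Lemma 3.1, it suffices to show that the memory is constant. We may assume $q\ge2$. A positive memory coordinate stays positive. Each coordinate is therefore either identically zero, in which case $P_{n,i}=0$, or always positive. Fix a positive one and call it $w$.

Let $\bar\eta$ be the mean of $\eta_n$ over a period. By (4),
$$
\eta_{n+j}\ge\eta_n-j\delta_*,\qquad \eta_{n-j}\le\eta_n+j\delta_*\qquad(0\le j<q).
$$
With (5), this gives $|\eta_n-\eta_j|\le0.68$ for all $n,j$. Averaging over $j$ gives $|\eta_n-\bar\eta|\le0.34$. The $q$ numbers $\sqrt\beta\,r_n\le1$ have product $\beta^{q/2}$, so
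$$
\beta r_nr_{n+1}\ge e^{-q\delta_*}\ge e^{-0.733}>0.48.
$$

We next choose $m$, or equivalently $\bar\eta$, so that $\sum t_n\sigma_n=0$ over a period. Since $\sum\sigma_n\delta_n=0$, this condition reads
$$
\bar\eta-\nu\bar\eta^2=\frac\nu q\sum_n(\sigma_n-\bar\eta)^2.
$$
The right side is independent of $m$ and lies in $[0,0.0386]$. The left side vanishes at $\bar\eta=0$ and exceeds $0.039$ at $\bar\eta=0.04$. There is thus a solution $\bar\eta\in[0,0.04]$, and $w$ is narrow about the corresponding level.

Now $\sum t_n=q(1-\nu\bar\eta)\le q$. By (6), the function $f$ has period $\sum\theta_n\le q\theta\le2\pi$. By (7), it has mean zero. Wirtinger's inequality gives $\int f'^2\ge\int f^2$ over a period. Proposition 4.4 then yields $\sum_nP_n\ge0$, with equality only if $w$ is constant.

Summing (2) over a period of the whole orbit gives $\sum_i\sum_nP_{n,i}\le0$. Hence every memory coordinate is constant. ∎

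**Remark 5.2.** Theorem 5.1 also holds with $\epsilon$ inside the square root. The denominator is then $\tilde w_n=(w_n^2+\epsilon/h^2)^{1/2}$. Put $\tilde g_n=(g_n^2+\epsilon/h^2)^{1/2}$. The pair $(\tilde w,\tilde g)$ satisfies the recurrence in (3), and Cauchy–Schwarz gives $g_n^2-|g_ng_{n+1}|\ge\tilde g_n^2-\tilde g_n\tilde g_{n+1}$. The proof applies to $\tilde w$ with $c=0$.

### 5.2. Orbits above the critical period

We obtain the matching examples by bifurcation from a period-two orbit.

**Theorem 5.3 (Sharpness).** *Let $0.9\le\beta<1$ and $\epsilon>0$, and let $q>p_*$ be an integer. There are a symmetric positive-definite $2\times2$ matrix and a learning rate for which RMSProp has a periodic orbit whose memory has minimal period $q$. The orbit has minimal period $q$ if $q$ is even, and $2q$ if $q$ is odd.*

*Proof.* Let $A$ have eigenvalue $1$ on $(1,1)$ and eigenvalue $\kappa>0$ on $(1,-1)$, and let $0<c<\frac12$. The map $G$ commutes with $S(X,W)=(-X,W)$. The map $S\circ G$ fixes the point $X=W=(\frac12-c)(1,1)$ and is smooth near it. Its derivative there splits into the two blocks
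$$
J_\lambda=\begin{pmatrix}
2\lambda-1-2(1-2c)b\lambda&-2(1-2c)\beta\\
b\lambda&\beta
\end{pmatrix},\qquad\lambda\in\{1,\kappa\},
$$
with
$$
\det J_\lambda=\beta(2\lambda-1),\qquad
\operatorname{tr}J_\lambda=2\lambda(\beta+2bc)-b.
$$
We have $\det J_1=\beta$ and $|\operatorname{tr}J_1|<1+\beta$, so the spectrum of $J_1$ lies inside the unit circle. Choose
$$
\kappa_0=\frac{1+\beta}{2\beta},\qquad
c_0=\frac{\cos(2\pi/q)-\beta}{2\kappa_0b}.
$$
The assumption $q>p_*$ gives $0<c_0<\frac12$. At these parameters, $J_\kappa$ has determinant $1$ and trace $2\cos(2\pi/q)$. It therefore has the eigenvalue $\omega=e^{2\pi i/q}$.

The map $(\kappa,c)\mapsto(\det J_\kappa,\operatorname{tr}J_\kappa)$ is a local diffeomorphism. We may thus use the eigenvalue $\Lambda\in\mathbb C$ near $\omega$ as the parameter. Choose affine coordinates $(u,\zeta)\in\mathbb C\times\mathbb R^2$, centered at the fixed point and smooth in $\Lambda$, in which $S\circ G$ is
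$$
(u,\zeta)\mapsto(\Lambda u,J_1\zeta)+O(|u|^2+|\zeta|^2).
$$

We seek an orbit $u_n=\varrho(\omega^n+\xi_n)$, $\zeta_n=\varrho\psi_n$, where $\xi$ and $\psi$ are $q$-periodic and $\sum\xi_n\omega^{-n}=0$. After division by $\varrho$, the orbit equations extend smoothly to $\varrho=0$. There they have the solution $(\xi,\psi,\Lambda)=(0,0,\omega)$, at which their derivative in these unknowns is
$$
(\dot\xi,\dot\psi,\dot\Lambda)\mapsto
\bigl(\dot\xi_{n+1}-\omega\dot\xi_n-\dot\Lambda\omega^n,\ \dot\psi_{n+1}-J_1\dot\psi_n\bigr).
$$
This map is invertible on each Fourier mode. The implicit function theorem gives solutions with $(\xi,\psi,\Lambda-\omega)=O(\varrho)$ for small $\varrho>0$.

An eigenvector of $J_\kappa$ has a nonzero memory component, because $b\kappa\ne0$. By rescaling the coordinate $u$ at the outset, we can therefore arrange, for any prescribed phase $\varphi$, that
$$
W_n=(\tfrac12-c)(1,1)+\varrho\cos\Bigl(\frac{2\pi n}q+\varphi\Bigr)(1,-1)+O(\varrho^2).
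\tag{12}
$$
For small $\varrho$, this sequence has minimal period $q$. The corresponding orbit of $G$ is $((-1)^nX_n,W_n)$, where $X_n$ is $q$-periodic and positive. Its minimal period is $\operatorname{lcm}(2,q)$. ∎

The condition numbers in these examples are close to $\kappa_0$, which is about $1.01$ for $\beta=0.98$.

## 6. Recurrent orbits

For an orbit that need not close, we measure the time scale by crossings of a level. A sequence has an *$N$-run at level $m$* when $N$ consecutive terms are all greater than $m$ or all less than $m$.

**Theorem 6.1 (Slow oscillation).** *Let $0.9\le\beta<1$ and $N=\lfloor p_*/2\rfloor-1$. For any symmetric positive-definite $A$ and any $h,\epsilon>0$, consider a recurrent orbit that does not have period one or two. Then some memory coordinate has infinitely many $N$-runs at every level. The statement is false with $N+3$ in place of $N$.*

*Proof.* Suppose that each coordinate $i$ has a level $m_i$ with only finitely many $N$-runs. Ignore the coordinates that vanish identically. Each remaining one is eventually positive, so $m_i>0$. Fix such a coordinate and consider large $n$.

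Every $N$ consecutive values of $\eta_n$ include a nonnegative one and a nonpositive one. By (4), $|\eta_n|\le(N-1)\delta_*$. Applying (5) with $q=2N+2$ gives $N\delta_*\le0.34$. Hence $\beta r_nr_{n+1}\ge e^{-2N\delta_*}>0.48$, and the tail of the sequence is narrow about $m_i$. Since $\theta^{-2}\log\sec\theta$ is increasing, we also have
$$
N^2\delta_*\le\frac{\pi^2\log\sec\theta}{2\theta^2}<2.6.
$$

Let $\eta_{j+1},\dots,\eta_{j+l}$ be a maximal block of one strict sign, so that $l\le N-1$. Then
$$
\sum_{n=j+1}^{j+l+1}(t_n-1)=\eta_{j+l+1}-\eta_j-\nu\sum_{n=j}^{j+l}\eta_n<0.8.
$$
Indeed, for a positive block this sum is at most $0.34(1+\nu)$. For a negative block, we have $\eta_j\ge0$ and $\eta_{j+k}\ge-k\delta_*$, so the sum is at most $0.34+N^2\delta_*/6$.

By (6), every interval on which $f$ has no zero therefore has length at most $(N+0.8)\theta\le\pi-0.2\theta$. Between consecutive zeros, Wirtinger's inequality with zero boundary values gives
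$$
\int(f'^2-f^2)\ge\gamma_0\int f^2,\qquad
\gamma_0=\Bigl(\frac{\pi}{\pi-0.2\theta}\Bigr)^2-1>0.
$$
By Proposition 4.4, each partial sum of $P_{n,i}$ is at least a fixed positive multiple of the corresponding integral of $f^2$, minus a constant.

By (2), the partial sums of $\sum_iP_{n,i}$ are bounded above. Thus $f$ is square integrable for every coordinate. It is also Lipschitz, so it tends to zero, and the memory converges. On a recurrent orbit, a convergent memory is constant, because $Z_{n_j+k}\to Z_k$ for every $k$. Lemma 3.1 now gives period at most two, a contradiction.

For the last assertion, take $q=2N+4>p_*$ in Theorem 5.3, and choose $\varphi$ so that no cosine in (12) vanishes. For small $\varrho$, both memory coordinates cross the level $\frac12-c$ every $N+2$ steps. ∎

## 7. Conclusion

For $0.9\le\beta<1$, the period-two rigidity of [10] extends to all periods up to $2\pi/\arccos\beta$, and it fails at every even period beyond. No choice of Hessian or learning rate can shorten this time scale.

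We have not determined the shortest odd period, which accounts for the ambiguity of one in the table of Section 1. We have also not shown that the orbits of Theorem 5.3 can be made attracting. Finally, the value $0.9$ is not optimized, but our method needs some restriction on $\beta$. For $c=0$ and $|g_n|$ cycling through $20,2,1$, the sum of $P_n$ over a period is $-12.0225\,\beta+O(\beta^2)$, which is negative for small $\beta$.

## Appendix A. Proof of the separation lemma

Put $a=\cos\alpha$, $a'=\cos\alpha'$ and $a_*=\cos\alpha_*=\sqrt\beta$. The hypotheses give $\alpha_*\le18.44^\circ$ and $\alpha,\alpha'\le61.32^\circ$. With $e=1-\cos(\alpha-\alpha')$, we must show that the following quantity is nonnegative:
$$
\begin{aligned}
\Psi(\alpha,\alpha')&=a_*(a_*^2-a^2)+a'\bigl(1-a_*^2-a'^2+\cos(\alpha+\alpha')\bigr)\\
&=a'e\cos(\alpha+\alpha')+(a_*-a')(a_*^2-a^2).
\end{aligned}
\tag{13}
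$$

*Case 1: $\alpha$ and $\alpha'$ lie on the same side of $\alpha_*$.* The last term of (13) is nonnegative, so we may assume $\alpha+\alpha'>90^\circ$. Then
$$
e+|\cos(\alpha+\alpha')|=1-2aa'\le0.04,
$$
and so $a'e\cos(\alpha+\alpha')\ge-0.0016$. Also $|\alpha-\alpha'|<17^\circ$, so both angles exceed $36^\circ$ and $a,a'<0.81$. The last term of (13) then exceeds $0.03$.

*Case 2: they lie on opposite sides.* Put
$$
u=\sin\frac{\alpha-\alpha_*}2,\qquad v=\sin\frac{\alpha'-\alpha_*}2,\qquad
\Omega=\frac\alpha2+\alpha'+\frac{3\alpha_*}2,
$$
so that $uv\le0$. Apart from functions of one angle, $\Psi$ consists of the term $\frac12\cos(\alpha+2\alpha')$. Since $\Psi(\alpha_*,\alpha_*)=0$, taking the double difference of this term gives
$$
\Psi(\alpha,\alpha')=\Psi(\alpha,\alpha_*)+\Psi(\alpha_*,\alpha')-4uv\cos\frac{\alpha'-\alpha_*}2\cos\Omega.
$$
By (13),
$$
\tfrac12\Psi=a_*\cos(\alpha+\alpha_*)\,u^2+a'\cos(\alpha'+\alpha_*)\,v^2+2|uv|\cos\frac{\alpha'-\alpha_*}2\cos\Omega.
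$$
The first two cosines exceed $\cos80^\circ$, so we are done if $\Omega\le90^\circ$. Otherwise we must have $\alpha\le\alpha_*\le\alpha'$, and then $\Omega\le98.2^\circ$. In this case
$$
\tfrac12\Psi\ge0.75u^2+0.08v^2-0.3|uv|\ge0.\qquad∎
$$

## Appendix B. Proof of the comparison lemma

Substitute $1/t=1-(t-1)+(t-1)^2/t$ in $M_0$. The identities $(2\beta+1)\nu=2\beta-1$ and $(2\beta+1)(2+\nu)=6\beta+1$ show that $M$ and $M_0$ have the same affine part, namely $1+(2\beta-1)\nu\sigma-(\beta+\frac16)\delta$. What remains is
$$
\begin{aligned}
M-M_0={}&\mu_2\delta^2+\frac\chi2(z^2-y^2)-0.2(y^2+yz+z^2)\\
&+\phi_1V(z)+\phi_2V(y)-\frac{1+\beta}{2t}\bigl(z-(1+\nu)y\bigr)^2,
\end{aligned}
\tag{14}
$$
where $\chi=(3\beta-1)\nu-(1-2\nu)\mu_1$.

*The coefficients.* Evaluating at the ends of $[-0.053,0.68]$ gives $0.4\le\mu_1\le0.51$ and $\mu_2\ge0.14$. Since $\frac27\le\nu\le\frac13-\frac49b$, we get $0.26\le\chi\le0.54-2b$. The first line of (14) is therefore at least
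$$
0.07z^2-0.48yz-(0.33-b)y^2.
$$
Jensen's inequality gives $\mu_0\ge e^{-\delta/2}$, $\mu_1\ge\frac12e^{-\delta/3}$ and $2+e^{-\delta}\ge3e^{-\delta/3}$. Applying it once more, we obtain
$$
\phi_1\ge2\beta e^{-2\delta/3},\qquad
\phi_2\ge(5\beta-1)e^{-\gamma\delta},\qquad
\gamma=\frac{14\beta-1}{15\beta-3}\in[1.08,1.11].
$$
We also have
$$
\frac{1+\beta}2(1+\nu)^2=2\beta\Bigl(1-\frac1{(2\beta+1)^2}\Bigr)\le\frac{16\beta}9,
\qquad
(1+\beta)(1+\nu)=2\beta+1-\frac1{2\beta+1}\le2.67-2.2b.
$$
Put $\Gamma_1=t(1-\nu z)e^{-2\delta/3}$ and $\Gamma_2=t(1-\nu y)e^{-\gamma\delta}$. Then
$$
t(M-M_0)\ge C_1z^2+C_2y^2+C_3yz,
\tag{15}
$$
where
$$
\begin{aligned}
C_1&=2\beta\Gamma_1+0.07t-\tfrac12(1+\beta),\\
C_2&=(5\beta-1)\Gamma_2-(0.33-b)t-\tfrac{16}9\beta,\\
C_3&=(1+\beta)(1+\nu)-0.48t>0.
\end{aligned}
$$

*The factors $\Gamma_1$ and $\Gamma_2$.* Both are log-concave in $(y,z)$, so their minima over a convex polygon occur at vertices. The following lower bounds use the least favorable $\nu\in[\frac27,\frac13]$ and $\gamma\in[1.08,1.11]$ in each factor.

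| $(y,z)$ | $\Gamma_1$ | $\Gamma_2$ | $(y,z)$ | $\Gamma_1$ | $\Gamma_2$ |
|---|---|---|---|---|---|
| $(-0.34,\,0.38)$ | 0.98 | 0.89 | $(0,\,0)$ | 1 | 1 |
| $(0.38,\,0.38)$ | 0.76 | 0.76 | $(0,\,0.38)$ | 0.935 | 0.90 |
| $(0.38,\,0.327)$ | 0.75 | 0.75 | $(-0.34,\,0)$ | 1.14 | 1.08 |
| $(-0.287,\,-0.34)$ | 1.16 | 1.17 | $(0.053,\,0)$ | 0.96 | 0.96 |
| $(-0.34,\,-0.34)$ | 1.20 | 1.20 | $(0,\,-0.053)$ | 0.99 | 1 |

*Case 1: $yz\ge0$.* The five points on the left span a pentagon containing the whole domain, so $\Gamma_1,\Gamma_2\ge0.75$. Since $t\le1.84$, we get $C_1>0.3$ and $C_2>0.2$. The right side of (15) is thus positive unless $y=z=0$.

*Case 2: $yz<0$.* The point lies in the rectangle $[-0.34,0]\times[0,0.38]$ or in the triangle with vertices $(0,0)$, $(0.053,0)$ and $(0,-0.053)$. Hence $\Gamma_1\ge0.935$, $\Gamma_2\ge0.89$ and $0.92\le t\le2$. It follows that
$$
C_1\ge0.87-1.37b+0.07t,\qquad
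C_2\ge1.78-2.68b-(0.33-b)t,\qquad
C_3\le2.67-2.2b-0.48t.
$$
These bounds are affine in each of $b$ and $t$. It therefore suffices to check that they define a positive-definite form at the four corners of $[0,0.1]\times[0.92,2]$.

| $(b,t)$ | $C_1\ge$ | $C_2\ge$ | $C_3\le$ |
|---|---|---|---|
| $(0,\,0.92)$ | 0.93 | 1.47 | 2.23 |
| $(0.1,\,0.92)$ | 0.79 | 1.30 | 2.01 |
| $(0,\,2)$ | 1.01 | 1.12 | 1.71 |
| $(0.1,\,2)$ | 0.87 | 1.05 | 1.49 |

In every row $C_3^2<4C_1C_2$, so the right side of (15) is positive. ∎
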